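# Large-Sample Limits of QMI Noise Models in Data-Driven Min-Max MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of a controller designed from noisy data should approach those of a known model as data accumulate. In this paper, we show that the standard treatment of instantaneous noise bounds in data-driven min-max model predictive control (MPC) lacks this property. We consider every concave quadratic matrix inequality (QMI) that holds for all noise sequences obeying the bound. This class includes energy bounds, per-sample multipliers and convex hull multipliers. For state dimension $n\ge2$, a full-dimensional noise set and bounded data, any $n-1$ such QMIs together leave a set of systems whose size is bounded below independently of the data length $T$. Under a rank condition on the optimal trajectory, every cost bound certified from one QMI therefore exceeds the optimal cost by a constant. For Euclidean noise bounds, random noise that fills the ball, and exciting data, we show that $n$ QMIs suffice. In the same setting, one additional multiplier makes the MPC cost bound converge to its known-model value at rate $1/T$. Near the origin, and unless the optimal trajectory vanishes after one step, no guarantee valid for all consistent systems converges faster. In an example, the data identify the system asymptotically, yet no QMI in the class ever certifies a stabilizing controller.

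## I. Introduction

Model predictive control (MPC) enforces input and state constraints by repeatedly solving an optimal control problem [1]. For an uncertain model, min-max MPC minimizes a worst-case cost, and the approach of [2] turns this task into a semidefinite program (SDP).

Data-driven versions replace the prescribed uncertainty set by the set of systems consistent with measurements. A central tool is the matrix S-lemma, which gives exact design conditions when the noise sequence is described by one quadratic matrix inequality (QMI) [3], [4]. An instantaneous noise bound is not of this form and has to be relaxed. One may use an energy bound, one multiplier per sample [5], or the larger class of convex hull multipliers [6]. Xie, Berberich and Allgöwer use per-sample multipliers to obtain data-driven min-max MPC schemes [7], [8]. They name the linear feedback structure as the main source of conservatism [7, Remark 2].

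The per-sample S-procedure is known to be only sufficient, see [5], [9]. Nevertheless, there is reason to expect that its conservatism disappears for long data records. The per-sample QMIs describe the consistent set exactly, and adding data never degrades the design. Moreover, for suitable random noise, the consistent set shrinks to the true system [10], at a rate of order $1/T$ [11], [12]. To our knowledge, it has not been determined whether the designs inherit this convergence.

In this paper, we prove that they do not, and that no better choice of noise multipliers can help. The main result covers every concave QMI that is valid for the instantaneous bound, even one chosen with knowledge of the true system. For bounded data and a full-dimensional noise set, fewer than $n$ such QMIs always leave an uncertainty of fixed size. Since the S-procedure adds its QMIs into a single one, this yields a constant gap in the guaranteed cost for $n\ge2$, under a rank condition. For Euclidean bounds and random, exciting data, we then remove the gap with a small modification of the SDP. Near the origin, the inherent loss is then of order $T^{-1}$, and the restriction to linear feedback costs only $O(T^{-2})$. The modification rests on classical set-membership bounding [13]. The main novelty is the impossibility result.

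Section II describes the setting. Section III proves the limits of QMI noise models, and Section IV analyzes the modified scheme. Section V gives an example, and Section VI concludes.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|x\|_P^2=x^\top Px$. Further, $\langle G,\Delta\rangle=\operatorname{tr}(G^\top\Delta)$, and $\sigma_1(G)\ge\sigma_2(G)\ge\dots$ are the singular values of $G$.

### A. System representation

The unknown system is $\Theta_s=[A_s\ B_s]\in\mathbb R^{n\times(n+m)}$, with $(A_s,B_s)$ stabilizable. We are given samples

$$x_i^+=\Theta_sz_i+\omega_i,\qquad z_i=(x_i,u_i),\qquad i=0,\dots,T-1,$$

from one or several trajectories. The matrices $X_+$, $Z$ and $W_-$ have columns $x_i^+$, $z_i$ and $\omega_i$.

**Assumption 1.** Each $\omega_i$ lies in a known compact set $\mathcal W\subset\mathbb R^n$ that is not contained in an affine hyperplane.

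The *Euclidean case* is $\mathcal W=\{\omega:|\omega|^2\le\epsilon\}$, with $r=\sqrt\epsilon>0$, as in [7]. The set of consistent systems is

$$\mathcal C=\{\Theta:\ x_i^+-\Theta z_i\in\mathcal W\text{ for all }i\}.$$

**Definition 1.** A symmetric matrix $\Psi\in\mathbb R^{(n+T)\times(n+T)}$ is an *admissible noise model* if its lower right $T\times T$ block satisfies $\Psi_{22}\preceq0$ and

$$M_\Psi(D):=[I\ \ D]\,\Psi\,[I\ \ D]^\top\succeq0$$

for every $D\in\mathbb R^{n\times T}$ with columns in $\mathcal W$. It defines the set

$$\Sigma(\Psi)=\{\Theta:M_\Psi(X_+-\Theta Z)\succeq0\}\supseteq\mathcal C .$$

The admissible models form a convex cone. It contains every QMI noise model of [3], [4] that covers the instantaneous bound, as well as the convex hull multipliers of [6]. In the Euclidean case, it contains the per-sample multipliers of [5]–[7],

$$\Psi_\tau=\begin{bmatrix}\epsilon\sum_i\tau_iI&0\\0&-\operatorname{diag}(\tau)\end{bmatrix},\qquad\tau_i\ge0 .$$

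We set

$$\Pi(\Psi)=\begin{bmatrix}I&X_+\\0&-Z\end{bmatrix}\Psi\begin{bmatrix}I&X_+\\0&-Z\end{bmatrix}^\top,$$

so that $[I\ \Theta]\,\Pi(\Psi)\,[I\ \Theta]^\top=M_\Psi(X_+-\Theta Z)$.

The next assumption is needed only for the convergence results.

**Assumption 2.** We are in the Euclidean case. There is a filtration $(\mathcal F_i)$ such that $z_0,\dots,z_i$ and $\omega_0,\dots,\omega_{i-1}$ are $\mathcal F_i$-measurable. There are positive constants $a_1,a_2,\bar z,c_1,c_2$ such that, for all $i$:

1. given $\mathcal F_i$, the noise $\omega_i$ has a density with values in $[a_1,a_2]$ on $\mathcal W$;
2. $|z_i|\le\bar z$;
3. $\mathbb P(|b^\top z_{i+1}|\ge c_1\mid\mathcal F_i)\ge c_2$ for every unit vector $b$.

Given the first two conditions, the third holds for a trajectory whose input contains an independent dither that is uniform on a ball.

### B. Problem setup

As in [7], online operation is noise-free. The stage cost is $l(u,x)=\|u\|_R^2+\|x\|_Q^2$ with $Q,R\succ0$. The constraints are $\|u\|_{S_u}\le1$ and $\|x\|_{S_x}\le1$, with $S_u\succ0$ and $S_x\succeq0$.

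Let $J_T^*(x)$ be the infimum of the worst-case infinite-horizon cost over $\mathcal C$, taken over all causal policies that satisfy the constraints for every system in $\mathcal C$. Let $J_T^{\rm lin}(x)$ be the same infimum over the policies $u=Fx$.

At the state $x$, the scheme of [7] minimizes $\gamma$ over $\gamma,H,L$ and $\Pi=\Pi(\Psi_\tau)$, subject to

$$\begin{bmatrix}1&x^\top\\x&H\end{bmatrix}\succeq0,\qquad\begin{bmatrix}H&L^\top\\L&S_u^{-1}\end{bmatrix}\succeq0,\qquad S_x^{1/2}HS_x^{1/2}\preceq I,\tag{1a}$$

$$\begin{bmatrix}\begin{bmatrix}-H&0\\0&0\end{bmatrix}+\Pi&\begin{bmatrix}0\\H\\L\end{bmatrix}&0\\\begin{bmatrix}0&H&L^\top\end{bmatrix}&-H&\Phi^\top\\0&\Phi&-\gamma I\end{bmatrix}\prec0,\qquad\Phi=\begin{bmatrix}R^{1/2}L\\Q^{1/2}H\end{bmatrix}.\tag{1b}$$

The state constraint is written in the form used in [8]. We will consider (1) for other choices of $\Pi$ as well.

**Lemma 1** (cf. [2], [7]). *Let (1) hold, and set $F=LH^{-1}$ and $P=\gamma H^{-1}$. Every $\Theta=[A\ B]$ with $[I\ \Theta]\Pi[I\ \Theta]^\top\succeq0$ satisfies*

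$$(A+BF)^\top P(A+BF)-P+Q+F^\top RF\prec0.\tag{2}$$

*For such a system, the feedback $u=Fx$ satisfies the constraints and has cost at most $\gamma$ from $x$.*

*Proof.* Evaluating (1b) on vectors $(v,\Theta^\top v,y,q)$ gives

$$N(\Theta):=\begin{bmatrix}-H&AH+BL&0\\(AH+BL)^\top&-H&\Phi^\top\\0&\Phi&-\gamma I\end{bmatrix}\prec0,$$

which is equivalent to (2) by Schur complements. The inequalities (1a) state that the ellipsoid $\{\xi:\xi^\top P\xi\le\gamma\}$ contains $x$ and satisfies both constraints under $F$. By (2), this ellipsoid is invariant. Summing (2) along the trajectory bounds the cost. ∎

The *known-model problem* is (1) with (1b) replaced by $N(\Theta_s)\prec0$. We denote its infimal value by $\gamma_\infty(x)$.

Let $V(\Theta;x)$ be the unconstrained optimal cost of the system $\Theta$. Near $\Theta_s$, we have $V(\Theta;x)=x^\top P(\Theta)x$, where the Riccati solution $P(\Theta)$ and the optimal gain $F(\Theta)$ are smooth in $\Theta$. Write $P_s$ and $F_s$ for their values at $\Theta_s$, and let $\xi_j=(A_s+B_sF_s)^jx$. Differentiating the Riccati equation gives the gradient

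$$G(x)=2\sum_{j\ge0}P_s\,\xi_{j+1}\xi_j^\top\,[I\ \ F_s^\top].$$

Hence, there are $\alpha_0,K_0>0$, depending only on $\Theta_s,Q,R$, such that

$$\big|V(\Theta_s+\Delta;x)-V(\Theta_s;x)-\langle G(x),\Delta\rangle\big|\le K_0\|\Delta\|^2|x|^2\quad\text{for }\|\Delta\|\le\alpha_0.\tag{3}$$

Since $G(x)=2P_s(A_s+B_sF_s)\big(\sum_j\xi_j\xi_j^\top\big)[I\ F_s^\top]$, we have

$$\operatorname{rank}G(x)=\dim\operatorname{span}\{\xi_1,\xi_2,\dots\}.\tag{4}$$

Finally, let $\mathcal X_0$ be the set of states $x$ such that every $\xi$ with $\|\xi\|_{P_s}\le\|x\|_{P_s}$ satisfies $\|\xi\|_{S_x}<1$ and $\|F_s\xi\|_{S_u}<1$. On this neighborhood of the origin, $V(\Theta_s;x)$ is also the optimal constrained cost of the true system.

## III. Limits of QMI Noise Models

In Section III-A, we show that the trace of an admissible QMI over a plane stays nonnegative on a strictly larger noise set. Section III-B deduces the main theorem, and Section III-C applies it to min-max MPC. Throughout this section, $n\ge2$.

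### A. A trace inequality

Let $h(y)=\max_{\omega\in\mathcal W}y^\top\omega$. For a $p$-dimensional subspace $E\subseteq\mathbb R^n$ and $y\in E$, define

$$\kappa_E(y)=p\,\mathbb E\big[h(vv^\top y)\big],$$

where $v$ is uniform on the unit sphere of $E$. We write $\operatorname{tr}_EM=\sum_jv_j^\top Mv_j$ for any orthonormal basis $v_1,\dots,v_p$ of $E$.

**Lemma 2.** *Let $\Psi$ be admissible. If every column $d_i$ of $D$ satisfies $y^\top d_i\le\kappa_E(y)$ for all $y\in E$, then $\operatorname{tr}_EM_\Psi(D)\ge0$.*

*Proof.* Let $f(v,d)$ be the quadratic form of $\Psi$ at $(v,d)\in\mathbb R^n\times\mathbb R^T$. Then $v^\top M_\Psi(D)v=f(v,D^\top v)$, and $f$ is concave in $d$. The columns of $D$ in Definition 1 vary independently. By concavity, we thus have $f(v,d)\ge0$ whenever all entries of $d$ lie in the interval $I(v)=[-h(-v),h(v)]$.

The value $\operatorname{tr}_EM_\Psi(D)$ depends only on the projections of the columns of $D$ onto $E$. We may therefore assume that these columns lie in $E$. Let $\mathcal N$ be the set of such matrices with $\operatorname{tr}_EM_\Psi(D)\ge0$. It is closed and convex.

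Fix an orthonormal basis $v_1,\dots,v_p$ of $E$. Since $\operatorname{tr}_EM_\Psi(D)=\sum_jf(v_j,D^\top v_j)$, the set $\mathcal N$ contains every matrix whose columns lie in the box $\sum_jI(v_j)v_j$. This box has support function $y\mapsto\sum_jh(v_jv_j^\top y)$. Consequently, for all $y_0,\dots,y_{T-1}\in E$,

$$\sup_{D\in\mathcal N}\sum_iy_i^\top d_i\ \ge\ \sum_i\sum_jh(v_jv_j^\top y_i).$$

The left-hand side does not depend on the basis. Averaging over a uniformly random basis shows that it is at least $\sum_i\kappa_E(y_i)$. Thus, a matrix as in the statement cannot be strictly separated from $\mathcal N$, and it belongs to $\mathcal N$. ∎

The averaging step is in the spirit of the matrix cube theorem [14]. The enlargement of the noise set is measured by

$$s=\min\{\kappa_E(y)-h(y):\ \dim E=2,\ y\in E,\ |y|=1\}.$$

**Lemma 3.** *Under Assumption 1, $s>0$. In the Euclidean case, $\kappa_E(y)=\vartheta_p\,r|y|$, where $\vartheta_p=p\,\mathbb E|v^\top e|\ge\sqrt{2p/\pi}$ for any unit vector $e\in E$. In particular, $\vartheta_2=4/\pi$ and $s=(4/\pi-1)r$.*

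*Proof.* Fix a plane $E$ and a unit vector $y\in E$, and let $\omega^*\in\mathcal W$ attain $h(y)$. The function $g(u)=h(u)-u^\top\omega^*$ is continuous, nonnegative and positively homogeneous. Since $2\,\mathbb E[vv^\top]y=y$, we have

$$\kappa_E(y)-h(y)=2\,\mathbb E\,g(vv^\top y).$$

If this value were zero, then $g(v)=0$ for all $v\in E$ with $v^\top y>0$. By continuity, $g(v)=g(-v)=0$ for a unit vector $v\in E$ orthogonal to $y$. Then $h(v)+h(-v)=0$, so $\mathcal W$ lies in a hyperplane, contrary to Assumption 1. Compactness of the set of pairs $(E,y)$ gives $s>0$.

In the Euclidean case, $h(vv^\top y)=r|v^\top y|$, which gives the formula for $\kappa_E$. For a standard Gaussian vector $\zeta$ in $E$, we have $\sqrt{2/\pi}=\mathbb E|\zeta|\cdot\mathbb E|v^\top e|\le\sqrt p\,\mathbb E|v^\top e|$. For $p=2$, we have $\mathbb E|v^\top e|=2/\pi$. ∎

### B. Uncertainty that noise models cannot remove

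The following theorem makes no assumption on how the data were generated. The noise models may depend on the data, the current state and the true system.

**Theorem 1.** *Let Assumption 1 hold, and let $|z_i|\le\bar z$ for all $i$. Let $\Psi_1,\dots,\Psi_k$ be admissible, with $1\le k<n$. For every $G\in\mathbb R^{n\times(n+m)}$ and every $\alpha\in(0,s/\bar z]$, there is a system $\Theta\in\bigcap_j\Sigma(\Psi_j)$ with*

$$\|\Theta-\Theta_s\|\le\alpha,\qquad\langle G,\Theta-\Theta_s\rangle\ge\alpha\sum_{j>k}\sigma_j(G).\tag{5}$$

*In particular, for every $T$, the intersection contains a system at distance at least $s/((k+1)\bar z)$ from $\Theta_s$.*

*Proof.* Define the compact convex set

$$\mathcal K=\Big\{\Delta:\|\Delta\|\le\alpha,\ \langle G,\Delta\rangle\ge\alpha\sum_{j>k}\sigma_j(G)\Big\},$$

and let $M_j(\Delta)=M_{\Psi_j}(W_--\Delta Z)$. We need a $\Delta\in\mathcal K$ with $M_j(\Delta)\succeq0$ for all $j$. Part I constructs elements of $\mathcal K$. Part II shows that they pass any given weighted trace test, and Part III applies a minimax argument.

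**Part I:** For any unit vectors $v_1,\dots,v_k$, there is a $\Delta\in\mathcal K$ with $v_j^\top\Delta=0$ for all $j$.

Let $\Gamma$ be the orthogonal projector onto $\operatorname{span}\{v_1,\dots,v_k\}^\perp$. Take a reduced singular value decomposition $\Gamma G=U_1SU_2^\top$ and set $\Delta=\alpha U_1U_2^\top$, or $\Delta=0$ if $\Gamma G=0$. Then $\Gamma\Delta=\Delta$, $\|\Delta\|\le\alpha$, and $\langle G,\Delta\rangle=\alpha\sum_j\sigma_j(\Gamma G)$. Since $G-\Gamma G$ has rank at most $k$, we have $\sigma_j(\Gamma G)\ge\sigma_{j+k}(G)$. Thus, $\Delta\in\mathcal K$.

**Part II:** For any $Y_1,\dots,Y_k\succeq0$, there is a $\Delta\in\mathcal K$ with $\operatorname{tr}(Y_jM_j(\Delta))\ge0$ for all $j$.

Let $v_j$ be a unit eigenvector for the largest eigenvalue of $Y_j$, and take $\Delta$ from Part I. Fix $j$. Choose an orthonormal eigenbasis $e_1=v_j,e_2,\dots,e_n$ of $Y_j$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Set $q_a=e_a^\top M_j(\Delta)e_a$.

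Since $e_1^\top\Delta=0$, we have $q_1=e_1^\top M_{\Psi_j}(W_-)e_1\ge0$. Moreover, $|\Delta z_i|\le\alpha\bar z\le s$. For every plane $E$ and every $y\in E$, this implies

$$y^\top(\omega_i-\Delta z_i)\le h(y)+s|y|\le\kappa_E(y).$$

Lemma 2 now gives $q_a+q_b\ge0$ for all $a\ne b$. Hence, at most one $q_a$ is negative. If there is one, then $a\ge2$ and

$$\lambda_1q_1+\lambda_aq_a\ge\lambda_a(q_1+q_a)\ge0.$$

In either case, $\operatorname{tr}(Y_jM_j(\Delta))=\sum_a\lambda_aq_a\ge0$.

**Part III:** Let $\mathcal Y$ be the compact convex set of tuples $(Y_1,\dots,Y_k)$ with $Y_j\succeq0$ and $\sum_j\operatorname{tr}Y_j=1$. The function $\sum_j\operatorname{tr}(Y_jM_j(\Delta))$ is continuous, linear in the $Y_j$, and concave in $\Delta$. The minimax theorem and Part II give

$$\max_{\Delta\in\mathcal K}\min_j\lambda_{\min}(M_j(\Delta))=\min_{\mathcal Y}\max_{\Delta\in\mathcal K}\sum_j\operatorname{tr}(Y_jM_j(\Delta))\ge0.$$

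This proves (5). For the last claim, take $\alpha=s/\bar z$ and a matrix $G$ of rank $k+1$ whose nonzero singular values equal one. Then $\alpha\le\langle G,\Delta\rangle\le(k+1)\|\Delta\|$. ∎

The restriction $k<n$ is sharp, already for per-sample multipliers.

**Proposition 1.** *Under Assumption 2, almost surely, one can choose weights $\tau^1,\dots,\tau^n$ for each $T$ such that the diameter of $\bigcap_{j=1}^n\Sigma(\Psi_{\tau^j})$ tends to zero as $T\to\infty$.*

*Proof.* Let $\mathcal Z$ be the set of accumulation points of $(z_i)$. We use the conditional Borel–Cantelli lemma twice. First, for every $b$ in a countable dense set of unit vectors, $|b^\top z_i|\ge c_1$ holds infinitely often. Hence, $\mathcal Z$ contains a basis $\zeta_1,\dots,\zeta_{n+m}$. Second, applying the lemma to a countable base of open sets shows that every point of $\mathcal Z\times\mathcal W$ is an accumulation point of $(z_i,\omega_i)$.

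Let $e_j$ be the $j$-th coordinate vector. For each of the $2(n+m)$ points $(\zeta_a,\pm re_j)$, add weight one in $\tau^j$ to the nearest available sample. The $(j,j)$ entry of $M_{\Psi_{\tau^j}}(W_--\Delta Z)$ is a quadratic polynomial in $\delta=\Delta^\top e_j$. Its coefficients converge to those of

$$\sum_a\sum_{\pm}\big(r^2-(\pm r-\delta^\top\zeta_a)^2\big)=-2\sum_a(\delta^\top\zeta_a)^2 .$$

This form is negative definite, so the set on which the entry is nonnegative shrinks to $\delta=0$. Thus, the $j$-th QMI determines the $j$-th row of $\Theta$ in the limit. ∎

**Remark 1.** In the Euclidean case, equal weights $\tau_i$ confine $\Sigma(\Psi_\tau)$ to $\|\Theta-\Theta_s\|\le2r/\sqrt{\lambda_{\min}(ZZ^\top/T)}$, because $W_-$ and $W_--\Delta Z$ both have norm at most $r\sqrt T$. By Theorem 1, no single admissible model improves this radius by more than a constant multiple of $\bar z/\sqrt{\lambda_{\min}(ZZ^\top/T)}$. Note also that Theorem 1 uses only the regression equation. It therefore applies equally to input-output models and to nonlinear models that are linear in their parameters.

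### C. Consequences for min-max MPC

**Theorem 2.** *Let Assumption 1 hold.*

*(i) Suppose that $|z_i|\le\bar z$ for all $i$, and that $\xi_1,\dots,\xi_{k+1}$ are linearly independent for some $1\le k<n$. Define*

$$\sigma=\sum_{j>k}\sigma_j(G(x))>0,\qquad\alpha=\min\Big\{\frac s{\bar z},\ \alpha_0,\ \frac{\sigma}{2K_0|x|^2}\Big\}.$$

*For all admissible $\Psi_1,\dots,\Psi_k$, some $\Theta\in\bigcap_j\Sigma(\Psi_j)$ satisfies*

$$V(\Theta;x)\ge V(\Theta_s;x)+\alpha\sigma/2.$$

*In particular, with $k=1$, every solution of (1) with $\Pi=\Pi(\Psi)$ and $\Psi$ admissible has $\gamma\ge V(\Theta_s;x)+\alpha\sigma/2$, regardless of $T$.*

*(ii) In the Euclidean case, suppose that there is a real $\lambda$ with $|\lambda|\ge1$ and $|x_i^+-\lambda x_i|<\vartheta_nr$ for all $i$. Then $\Sigma(\Psi)$ contains an unstabilizable system for every admissible $\Psi$, and (1) with $\Pi=\Pi(\Psi)$ is infeasible at every state.*

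*Proof.* **Part I:** By (4), $\sigma>0$. Theorem 1 with $G=G(x)$ and inequality (3) give a system with

$$V(\Theta;x)-V(\Theta_s;x)\ge\alpha\sigma-K_0\alpha^2|x|^2\ge\alpha\sigma/2 .$$

By Lemma 1, $\gamma\ge V(\Theta;x)$ for every $\Theta\in\Sigma(\Psi)$. This proves (i).

**Part II:** Let $\Theta'=[\lambda I\ \ 0]$ and $D'=X_+-\Theta'Z$. By Lemmas 2 and 3 with $E=\mathbb R^n$, the concave function $\operatorname{tr}M_\Psi(D)$ is nonnegative on the set of matrices whose columns have norm at most $\vartheta_nr$. The matrix $D'$ is an interior point of this set.

If $\operatorname{tr}M_\Psi(D')=0$, concavity forces the trace to vanish on the whole set. Then $M_\Psi(D)=0$ whenever the columns of $D$ lie in $\mathcal W$. Since $M_\Psi$ is polynomial, it vanishes identically, and $\Theta'\in\Sigma(\Psi)$.

Otherwise, there is a unit vector $v$ with $\beta:=v^\top M_\Psi(D')v>0$. Let $\delta=(\Theta'-\Theta_s)^\top v$ and $M_0=M_\Psi(W_-)\succeq0$. There are $c\in\mathbb R^n$ and $\nu\ge0$ such that, for all $b\in\mathbb R^n$,

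$$M_\Psi(W_--b\delta^\top Z)=M_0+cb^\top+bc^\top-\nu bb^\top.\tag{6}$$

Set $a=v^\top M_0v$. Evaluating (6) along $v$ for any $b$ with $b^\top v=1$ gives $\beta=a+2c^\top v-\nu$. Hence, $a+c^\top v=(a+\beta+\nu)/2>0$. Choose

$$b=\frac{M_0v+c}{a+c^\top v}.$$

Then $b^\top v=1$. Substituting $c=(a+c^\top v)b-M_0v$ turns (6) into

$$(I-bv^\top)M_0(I-bv^\top)^\top+\beta bb^\top\succeq0 .$$

Thus, $\Theta=\Theta_s+b\delta^\top$ lies in $\Sigma(\Psi)$. It satisfies $v^\top\Theta=[\lambda v^\top\ \ 0]$, so it has an uncontrollable mode at $\lambda$. Infeasibility follows from Lemma 1. ∎

For $k=1$, the condition in (i) only requires that $\xi_1$ be neither zero nor an eigenvector of $A_s+B_sF_s$. The statement concerns the optimal cost of a system in $\Sigma(\Psi)$. Therefore, neither nonlinear feedback nor a parameter-dependent Lyapunov function can remove the gap, as long as the guarantee is to hold on $\Sigma(\Psi)$.

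**Remark 2.** Theorem 2 limits feasibility and guaranteed cost. It does not bound the cost realized on the true system. It also does not cover noise models that hold only with high probability, or models in the vectorized noise such as those of [9], since these fall outside Definition 1.

## IV. Consistent Data-Driven Min-Max MPC

Definition 1 requires validity for all noise sequences, including those that no system could reconcile with the data. To escape Theorem 1, we add a QMI that is only required to hold on $\mathcal C$. In this section, we consider the Euclidean case with $Z$ of full row rank.

### A. Modified SDP

Offline, we minimize and maximize each entry of $\Theta$ over $\mathcal C$, as in classical set-membership estimation [13]. This requires $2n(n+m)$ second-order cone programs. Let $\hat\Theta$ collect the midpoints of the resulting intervals, and let $\rho$ be the Frobenius norm of the matrix of half-widths. Then

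$$\|\Theta-\hat\Theta\|\le\rho\ \text{ for all }\Theta\in\mathcal C,\qquad\rho\le\sqrt{n(n+m)}\,\max_{\Theta\in\mathcal C}\|\Theta-\Theta_s\|.\tag{7}$$

The modified problem is to minimize $\gamma$ subject to (1), with

$$\Pi=\Pi(\Psi_\tau)+\mu\begin{bmatrix}\rho^2I-\hat\Theta\hat\Theta^\top&\hat\Theta\\\hat\Theta^\top&-I\end{bmatrix},\qquad\tau_i\ge0,\ \mu\ge0.\tag{8}$$

We denote its infimal value by $\gamma_T(x)$. The new term represents the QMI $\rho^2I-(\Theta-\hat\Theta)(\Theta-\hat\Theta)^\top\succeq0$. Lemma 1 thus applies to every $\Theta\in\mathcal C$, and

$$J_T^*(x)\le J_T^{\rm lin}(x)\le\gamma_T(x).$$

Setting $\mu=0$ recovers [7], so the modified bound is never worse. The results below also hold if $\tau$ is fixed to zero, in which case the size of the online SDP is independent of $T$.

### B. Closed-loop guarantees

Since (1b) is strict, the infimum need not be attained. We therefore state the receding-horizon law for feasible points, writing $P_t=\gamma_tH_t^{-1}$ for the point used at time $t$. In this subsection, $x_t$ is the closed-loop state.

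**Algorithm 1.**

1. At $t=0$, find a feasible point of (1), (8) with $\gamma_0=x_0^\top P_0x_0$.
2. At $t\ge1$, find a feasible point with $\gamma_t\le\min\{x_t^\top P_{t-1}x_t,\ x_t^\top P_0x_t\}$.
3. At each time, apply $u_t=L_tH_t^{-1}x_t$. Once $x_t=0$, apply zero input.

The guarantees of [2], [7] carry over by the usual argument.

**Proposition 2.** *If (1), (8) is feasible at $x_0\neq0$, then Algorithm 1 can be executed at all times. The closed loop satisfies the constraints, has cost at most $\gamma_0$, and converges exponentially to the origin.*

*Proof.* Consider a feasible point with matrix $P$ and value $\gamma$, and a state with $0<x^\top Px\le\gamma$. Multiplying all variables by $x^\top Px/\gamma$ gives a point that is feasible at $x$, has the same $P$, and has value $x^\top Px$. This makes Step 1 possible.

By (2), we have $x_t^\top P_{t-1}x_t\le\gamma_{t-1}-l(u_{t-1},x_{t-1})$. By induction, the minimum in Step 2 is at most $\gamma_{t-1}\le\gamma_0$. It is therefore attained by scaling the previous or the initial point. The constraints follow from (1a). Finally,

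$$\gamma_{t+1}\le\gamma_t-l(u_t,x_t),\qquad\lambda_{\min}(Q)|x_t|^2\le\gamma_t\le\lambda_{\max}(P_0)|x_t|^2,$$

which gives the cost bound and the exponential decay. ∎

### C. Convergence rates

**Theorem 3.** *Let Assumption 2 hold, and fix a state $x$ and $\beta\in(0,1)$. There are $c,K,T_0>0$ such that, for each $T\ge T_0$, the following statements hold with probability at least $1-\beta$.*

*(i) If the known-model problem is feasible at $x$, then*

$$\gamma_\infty(x)\le\gamma_T(x)\le\gamma_\infty(x)+K/T.$$

*(ii) If $x\in\mathcal X_0$ and $\xi_1\ne0$, then*

$$\frac cT\le J_T^*(x)-V(\Theta_s;x)\le\gamma_T(x)-V(\Theta_s;x)\le\frac KT,\qquad J_T^{\rm lin}(x)-J_T^*(x)\le\frac K{T^2}.$$

*Proof.* Part I determines the size of $\mathcal C$, following the covering approach of [11]. Parts II and III prove (i) and (ii).

**Part I:** Fix $\Delta$ with $\|\Delta\|=1$, and let $\eta\in(0,r)$. Let $\mathcal E_i$ be the event

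$$|\omega_i|\ge r-\eta\quad\text{and}\quad-\omega_i^\top\Delta z_i\ge c_1|\omega_i|/2 .$$

Given $\mathcal F_{i-1}$, we have $|\Delta z_i|\ge c_1$ with probability at least $c_2$. In that case, $\mathcal E_i$ occurs whenever $\omega_i$ lies in the outer shell of width $\eta$ and within $60^\circ$ of $-\Delta z_i$. Given $\mathcal F_i$, this has probability at least $c_3\eta$ for a constant $c_3>0$.

Since $\mathcal E_i\in\mathcal F_{i+1}$, conditioning successively on the odd indices shows that no $\mathcal E_i$ occurs with probability at most $\exp(-c_2c_3\eta\lfloor T/2\rfloor)$. Apply this bound to a net of the sphere $\|\Delta\|=1$ with mesh $c_1/(4\bar z)$ and size $N_0$. Outside an event of probability $N_0\exp(-c_2c_3\eta\lfloor T/2\rfloor)$, every $\Delta$ of norm one then has an index $i$ with

$$|\omega_i|\ge r-\eta\quad\text{and}\quad-\omega_i^\top\Delta z_i\ge c_1|\omega_i|/4 .$$

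If $\Theta_s+d\Delta\in\mathcal C$ with $d\ge0$, then $r\ge|\omega_i-d\Delta z_i|\ge r-\eta+dc_1/4$. Hence, $d\le4\eta/c_1$.

Conversely, the upper bound on the density gives $\mathbb P(\max_i|\omega_i|>r-\eta')\le c_4T\eta'$ for a constant $c_4$. Outside this event, $\mathcal C$ contains the ball of radius $\eta'/\bar z$ around $\Theta_s$.

Choose $\eta$ and $\eta'$ as suitable multiples of $1/T$. For large $T$, with probability at least $1-\beta$, we obtain

$$\{\Delta:\|\Delta\|\le c_5/T\}\subseteq\mathcal C-\Theta_s\subseteq\{\Delta:\|\Delta\|\le K_1/T\}\tag{9}$$

with constants $c_5,K_1>0$. On this event, $Z$ has full row rank, and $0<\rho=O(1/T)$ by (7).

**Part II:** The bound $\gamma_\infty\le\gamma_T$ holds because (1b) implies $N(\Theta_s)\prec0$.

For the upper bound, fix a feasible point of the known-model problem with value $\bar\gamma$ and $N(\Theta_s)\preceq-\nu I$ for some $\nu>0$. Every feasible point satisfies $L^\top RL+HQH\preceq\gamma H$. Hence, there is an $\bar h$ such that $\Lambda=[H\ \ L^\top]^\top$ has norm at most $\bar h$ at all feasible points with $\gamma\le\bar\gamma$.

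Take any such point, with value $\gamma$. Form its convex combination with the fixed point, giving the latter the weight $2\bar h\rho/\nu$. This weight is less than one for large $T$. The combination satisfies (1a), $\|\Lambda\|\le\bar h$ and $N(\Theta_s)\prec-2\bar h\rho I$.

Set $\tau=0$ and $\mu=\bar h/\rho$. At the vector $(v,\hat\Theta^\top v+e,y,q)$, the quadratic form of (1b) equals that of $N(\Theta_s)$ at $(v,y,q)$ plus

$$2v^\top(\hat\Theta-\Theta_s)\Lambda y+2e^\top\Lambda y+\mu\rho^2|v|^2-\mu|e|^2\ \le\ 2\bar h\rho\,(|v|^2+|y|^2)-\mu\,(|e|-\rho|y|)^2 .$$

The total is negative for every nonzero vector, so (1b) holds. Thus, $\gamma_T\le\gamma+2\bar h\rho\bar\gamma/\nu$. Taking the infimum over $\gamma$ proves (i).

**Part III:** For $x\in\mathcal X_0\setminus\{0\}$ and any $\eta>0$, the choice $F=F_s$, $P=(1+\eta)P_s$, $\gamma=x^\top Px$ is feasible for the known-model problem. Hence, $\gamma_\infty(x)=V(\Theta_s;x)$, and (i) gives the upper bound on $\gamma_T$.

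Every policy has cost at least $V(\Theta;x)$ on the system $\Theta$, so

$$J_T^*(x)\ge\max_{\Theta\in\mathcal C}V(\Theta;x).\tag{10}$$

By (4), $G(x)\ne0$. By (9), the perturbation $\Delta=c_5G(x)/(T\|G(x)\|)$ satisfies $\Theta_s+\Delta\in\mathcal C$. Inserting it into (3) gives the lower bound $c/T$ for large $T$.

Finally, apply the gain $F_s$ to any $\Theta=[A\ B]\in\mathcal C$. For large $T$, the closed loop is a contraction in $\|\cdot\|_{P_s}$, uniformly over $\mathcal C$. Since $x\in\mathcal X_0$, it satisfies the constraints. Denote its states by $\bar x_j$. By completion of squares, as in [15], its cost exceeds $V(\Theta;x)$ by

$$\sum_{j\ge0}\big\|(F_s-F(\Theta))\bar x_j\big\|_{R+B^\top P(\Theta)B}^2=O(\|\Theta-\Theta_s\|^2)=O(T^{-2}).$$

Together with (10), this proves the last inequality. ∎

**Remark 3.** Theorems 2 and 3 separate the sources of conservatism discussed in [7, Remark 2]. Let Assumption 2 hold, and let $x\in\mathcal X_0$ with $\xi_1,\xi_2$ linearly independent. Then linear feedback costs $O(T^{-2})$, and a common quadratic cost bound costs $O(T^{-1})$. The noise multipliers cost at least a constant and therefore dominate for long records. Outside $\mathcal X_0$, the modified scheme converges to the known-model scheme of [2] wherever the latter is feasible, but that scheme may itself be suboptimal.

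## V. Example

Consider $A_s=B_s=Q=R=I_n$ with $n\ge2$. The data are independent one-step experiments. In each of them, $x_i$, $u_i$ and $\omega_i$ are independent and uniform on centered balls of radii $1$, $\bar u$ and $r$. Assumption 2 holds for every $\bar u>0$, so $\mathcal C$ shrinks to the true system at rate $1/T$ by (9).

On the other hand, $|x_i^+-x_i|\le\bar u+r$. Suppose that

$$\bar u<(\vartheta_n-1)\,r .$$

This covers $\bar u\le0.27\,r$ for $n=2$ and $\bar u\le6.9\,r$ for $n=100$. By Theorem 2(ii), the SDP of [7] is then infeasible at every state and for every $T$. The same holds for every other admissible noise model.

For this system, $P_s=\varphi I$ and $A_s+B_sF_s=\varphi^{-2}I$, where $\varphi=(1+\sqrt5)/2$. By Theorem 3, the modified SDP is feasible with high probability at any nonzero $x\in\mathcal X_0$ once $T$ is large. Its value is $\varphi|x|^2+O(1/T)$.

A gap also occurs at high signal-to-noise ratios. Take $n=2$ and replace $A_s$ by $\operatorname{diag}(1,1/2)$. The optimal closed loop is diagonal, with distinct nonzero entries $\varphi^{-2}$ and $4/(9+\sqrt{65})$. Theorem 2(i) thus applies to every state whose two components are nonzero. For any fixed $\bar u$ and $r>0$, the cost bound of [7] at such a state stays a constant above the optimal cost.

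## VI. Conclusion

We showed that, for $n\ge2$, bounded data and a full-dimensional noise set, no concave QMI covering an instantaneous noise bound can localize the true system, however long the experiment. At least $n$ such QMIs are needed, whereas the S-procedure merges them into one. Under a rank condition, the guaranteed cost of data-driven min-max MPC therefore stays bounded away from the optimum. For Euclidean bounds and random, exciting data, one additional multiplier restores convergence to the known-model scheme at rate $1/T$. This rate is optimal near the origin unless the optimal trajectory vanishes after one step. Determining the large-sample limit of the realized cost, and treating online noise, remain open.
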